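\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ul}{\underline}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TT}{\mathbf{T}}

\title{A fast discrete Legendre transform from the binomial theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the discrete Legendre transform and its inverse can
be computed with the FFT in $\Oh(N\log N\log(1/\varepsilon))$ exact arithmetic
operations, with a maximum error of at most $\varepsilon$ times the $1$-norm of
the input. The Gauss--Legendre nodes and weights are taken as given, and nothing
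else is precomputed. For a fixed tolerance this implies the
$\Oh(N(\log N)^2/\log\log N)$ bound of Hale and Townsend. The main step is to
apply the binomial theorem inside Wallis' integral. This approximates the
Legendre-to-Chebyshev matrix by a sum of $L$ explicit, diagonally scaled Toeplitz
matrices, with a relative error of at most $2^{-L}$ in every entry.

\medskip\noindent
\emph{Keywords:} discrete Legendre transform; Chebyshev polynomials; Toeplitz
matrices; fast Fourier transform.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P_n$ be the Legendre polynomial of degree $n$, and let $x_k=\cos\theta_k$,
with $0<\theta_0<\dots<\theta_{N-1}<\pi$, be the zeros of $P_N$. The discrete
Legendre transform (DLT) takes real coefficients $c_0,\dots,c_{N-1}$ to the values
\begin{equation}\label{eq:dlt}
 f_k=\sum_{n=0}^{N-1}c_nP_n(x_k),\qquad 0\le k\le N-1.
\end{equation}
The Gauss--Legendre rule, with nodes $x_k$ and weights $w_k>0$, is exact up to
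degree $2N-1$. By orthogonality, the inverse transform (IDLT) is therefore
\begin{equation}\label{eq:idlt}
 c_n=(n+\tfrac12)\sum_{k=0}^{N-1}w_kf_kP_n(x_k),\qquad 0\le n\le N-1.
\end{equation}

\citet{HT16} showed that, for a fixed tolerance, both transforms can be computed
with the fast Fourier transform (FFT) in $\Oh(N(\log N)^2/\log\log N)$ operations
and with essentially no precomputation. The purpose of this paper is to give an
elementary proof of their result, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $0<\varepsilon\le1/2$, and let the $\theta_k$ and $w_k$ be given.
In $\Oh(N\log N\log(1/\varepsilon))$ operations, including all setup, one can
compute
\begin{itemize}
\item[(a)] from $\ul c$, a vector $\ul{\tilde f}$ with
 $\|\ul f-\ul{\tilde f}\|_\infty\le\varepsilon\|\ul c\|_1$;
\item[(b)] from $\ul f$, a vector $\ul{\tilde c}$ with
 $\|\ul c-\ul{\tilde c}\|_\infty\le\varepsilon\|\ul f\|_1$.
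\end{itemize}
\end{theorem}

As in the analysis of \citet{HT16}, arithmetic is exact, errors are measured
against the $1$-norm of the input, and the $\theta_k$ and $w_k$ come from a
separate routine, such as the $\Oh(N)$ method of \citet{Bog14}.

We keep the two stages of their algorithm: the Legendre coefficients are converted
to Chebyshev coefficients, and the resulting cosine sum is evaluated at the
$\theta_k$. The difficulty lies in the conversion. For this they use the algorithm
of \citet{HT14}, which rests on Stieltjes' asymptotic expansion, a bound for its
remainder, and a partition of the matrix into regions where the expansion is
accurate. The multipole method of \citet{AR91}, refined by \citet{Mor24}, converts
in $\Oh(N)$ operations by interpolating ratios of gamma functions on a hierarchy
of blocks. \citet{BSS08} convert exactly in $\Oh(N\log N)$ operations, using power
series composition and its transpose. They pass through the monomial basis, in
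which $P_n$ has exponentially large coefficients. Either of these last two methods
leads to an $\Oh(N\log N)$ DLT, so it is the proof, and not this order of
complexity, that is offered as new.

The closest work is that of \citet{TWO18}. They observed that the conversion
matrix is, up to scaling, the entrywise product of a Toeplitz matrix and a Hankel
matrix, and approximated it by a sum of diagonally scaled Toeplitz matrices. We
take that idea from them. They separate the Hankel factor into functions of the
row and of the column. Using a complex gamma function bound, Cauchy estimates and
a geometric subdivision, they show that $\Oh(\log N\log(1/\varepsilon))$ terms
suffice. The terms are then found by a pivoted Cholesky algorithm, and the
observed cost is $\Oh(N(\log N)^2)$.

Here we separate the Hankel factor into functions of the \emph{diagonal} and of
the column. This is just as useful, because a function of the diagonal can be
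absorbed into the Toeplitz factor, and it is much easier. The separation is an
instance of the binomial theorem, its terms are explicit positive rational
numbers, and each term is at most half the one before. No asymptotic expansion,
matrix partition or numerical low-rank factorization enters the proof.

Section~\ref{sec:ndct} treats the cosine sums. Sections~\ref{sec:dlt}
and~\ref{sec:idlt} prove parts (a) and (b) of Theorem~\ref{thm:main}.
Section~\ref{sec:nodes}, which the theorem does not need, recovers the explicit
bounds of \citet{HT16} on the position of the nodes. Vectors are underlined,
$D_{\ul v}$ is the diagonal matrix built from $\ul v$, and indices start at $0$.
The $N\times N$ matrices $\PP$ and $\TT$ have $(k,n)$ entries $P_n(\cos\theta_k)$
and $\cos(n\theta_k)$. For a matrix, $\|A\|_{\max}$ is the largest absolute entry
and $\|A\|_1$ is the largest absolute column sum, so that
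$\|AB\|_{\max}\le\|A\|_{\max}\|B\|_1$.

\section{Non-uniform cosine sums}\label{sec:ndct}

We apply $\TT$ by the Taylor series method of \citet{AD96}, a version of which is
used by \citet{HT16}. For integers $K\ge N$ and $r_0,\dots,r_{N-1}$, write
\[
 \theta_k=\frac{2\pi r_k}{K}+\delta_k,\qquad \gamma=N\max_k|\delta_k|.
\]
Keeping $L\ge1$ terms of the series for $e^{in\delta_k}$ in
$\cos(n\theta_k)=\operatorname{Re}(e^{2\pi ir_kn/K}e^{in\delta_k})$ gives the
matrix $\TT_L$ with entries
\begin{equation}\label{eq:TL}
 [\TT_L]_{kn}=\operatorname{Re}\sum_{\ell=0}^{L-1}
 \frac{(iN\delta_k)^\ell}{\ell!}\;e^{2\pi ir_kn/K}\,\Bigl(\frac nN\Bigr)^{\ell}.
\end{equation}

\begin{lemma}\label{lem:ndct}
We have $\|\TT-\TT_L\|_{\max}\le\gamma^L/L!$. Each of $\TT_L$ and $\TT_L^T$ can be
applied to a real vector with $L$ FFTs of length $K$ and $\Oh(LK)$ further
operations.
\end{lemma}

\begin{proof}
For real $y$, the remainder after $L$ terms of the series for $e^{iy}$ is at most
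$|y|^L/L!$ in modulus, and $|n\delta_k|\le\gamma$. In each term of~\eqref{eq:TL}
the outer factors are diagonal scalings. The middle factor is applied by padding
with zeros to length $K$, taking an FFT, and reading the entries $r_k\bmod K$. For
its transpose, add the $k$th input into position $r_k\bmod K$ of a zero vector,
take an FFT, and read the first $N$ entries.
\end{proof}

Until Section~\ref{sec:nodes}, $K$ is the power of two in $[4N,8N)$ and $r_k$ is
an integer nearest to $K\theta_k/(2\pi)$. Then $\gamma\le\pi/4<1$, wherever the
nodes lie. Hence $\TT_L$ and $\TT_L^T$ cost $\Oh(LN\log N)$ operations to apply,
and
\begin{equation}\label{eq:Terr}
 \|\TT-\TT_L\|_{\max}\le 1/L!\le 2\cdot2^{-L}.
\end{equation}

\section{The discrete Legendre transform}\label{sec:dlt}

We first recall the classical cosine expansion of $P_n$. Let
$a_j=4^{-j}\binom{2j}{j}$, so that $(1-t)^{-1/2}=\sum_{j\ge0}a_jt^j$. Comparing
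coefficients in the generating function
$\sum_{n\ge0}P_n(\cos\theta)t^n=(1-te^{-i\theta})^{-1/2}(1-te^{i\theta})^{-1/2}$
gives
\begin{equation}\label{eq:cos}
 P_n(\cos\theta)=\sum_{j=0}^n a_ja_{n-j}\cos\bigl((n-2j)\theta\bigr).
\end{equation}
The terms $j$ and $n-j$ are equal. Thus $\PP=\TT M$, where the nonzero entries of
the $N\times N$ matrix $M$ are
\begin{equation}\label{eq:M}
 M_{n-2j,\,n}=\sigma_{n-2j}\,a_j\,a_{n-j},\qquad 0\le j\le n/2,
\end{equation}
and $\ul\sigma=(1,2,\dots,2)^T$. These entries are positive, and each column sums
to $P_n(1)=1$.

\subsection{Separating the diagonal from the column}\label{subsec:sep}

In~\eqref{eq:M}, $j$ labels the diagonal and $n$ labels the column. Apart from a
row scaling, the only factor that involves both is $a_{n-j}$. For $0\le\ell\le n$,
consider the Wallis integrals
\[
 b_{n,\ell}=\frac2\pi\int_0^{\pi/2}\cos^{2n-2\ell}\!\phi\,\sin^{2\ell}\!\phi\,d\phi
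 =\frac{\Gamma(n-\ell+\frac12)\,\Gamma(\ell+\frac12)}{\pi\,n!},
\]
and set $b_{n,\ell}=0$ for $\ell>n$. They satisfy
\begin{equation}\label{eq:rec}
 b_{n,0}=a_n,\qquad
 b_{n,\ell+1}=\frac{2\ell+1}{2n-2\ell-1}\,b_{n,\ell},\quad 0\le\ell<n.
\end{equation}
Multiply the integrand of $a_{n-j}=\frac2\pi\int_0^{\pi/2}\cos^{2n-2j}\!\phi\,d\phi$
by $(\cos^2\phi+\sin^2\phi)^j=1$. The binomial theorem gives
\begin{equation}\label{eq:binom}
 a_{n-j}=\sum_{\ell\ge0}\binom j\ell b_{n,\ell},\qquad 0\le j\le n.
\end{equation}
In the range $j\le n/2$, which is all that~\eqref{eq:M} requires, this sum can be
truncated after a number of terms that depends on neither $j$ nor $n$.

\begin{lemma}\label{lem:tail}
For $0\le j\le n/2$ and $L\ge1$,
\[
 0\le a_{n-j}-\sum_{\ell=0}^{L-1}\binom j\ell b_{n,\ell}\le2^{-L}a_{n-j}.
\]
\end{lemma}

\begin{proof}
The terms $t_\ell=\binom j\ell b_{n,\ell}$ are positive for $\ell\le j$ and zero
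afterwards. For $\ell<j$, \eqref{eq:rec} gives
\[
 \frac{t_{\ell+1}}{t_\ell}
 =\frac{2\ell+1}{2\ell+2}\cdot\frac{2j-2\ell}{2n-2\ell-1}
 \le\frac{2\ell+1}{2\ell+2}\cdot\frac{n-2\ell}{2n-2\ell-1}.
\]
Both factors on the right lie in $(0,1]$. The first equals $\frac12$ when
$\ell=0$, and the second is at most $\frac12$ when $\ell\ge1$. Hence
$t_{\ell+L}\le2^{-L}t_\ell$ for all $\ell\ge0$. Sum over $\ell$ and
use~\eqref{eq:binom}.
\end{proof}

\subsection{Computing the transform}\label{subsec:alg}

Replacing $a_{n-j}$ in~\eqref{eq:M} by the truncated sum turns $M$ into
\begin{equation}\label{eq:ML}
 M_L=D_{\ul\sigma}\sum_{\ell=0}^{L-1}U_\ell D_{\ul b_\ell}.
\end{equation}
Here $\ul b_\ell=(b_{0,\ell},\dots,b_{N-1,\ell})^T$, and $U_\ell$ is the
$N\times N$ Toeplitz matrix with $a_j\binom j\ell$ on superdiagonal $2j$, for each
$j\ge0$, and zeros elsewhere.

\begin{corollary}\label{cor:M}
We have $\|M-M_L\|_1\le2^{-L}$ and $\|M_L\|_1\le1$. Each of $M_L$ and $M_L^T$ can
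be applied in $\Oh(LN\log N)$ operations, including setup.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:tail}, $0\le M-M_L\le2^{-L}M$ entrywise. Both bounds follow
because the columns of $M$ sum to $1$. The $\Oh(LN)$ numbers that
define~\eqref{eq:ML} cost $\Oh(1)$ operations each, by~\eqref{eq:rec} and the
relations $a_{j+1}=\frac{2j+1}{2j+2}a_j$ and
$\binom j{\ell+1}=\frac{j-\ell}{\ell+1}\binom j\ell$. A product with $U_\ell$ or
$U_\ell^T$ is a convolution, which takes three FFTs of length $\Oh(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $\PP-\TT_LM_L=\TT(M-M_L)+(\TT-\TT_L)M_L$ and $\|\TT\|_{\max}\le1$. By
Corollary~\ref{cor:M} and~\eqref{eq:Terr},
\begin{equation}\label{eq:Perr}
 \|\PP-\TT_LM_L\|_{\max}\le3\cdot2^{-L}.
\end{equation}
Take $L=\lceil\log_2(10/\varepsilon)\rceil$ and $\ul{\tilde f}=\TT_L(M_L\ul c)$.
The error is at most $\varepsilon\|\ul c\|_1$ and the cost is $\Oh(LN\log N)$.
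\end{proof}

No property of the $\theta_k$ has been used, so part (a) holds for any $N$ given
angles.

\begin{remark}
Identity~\eqref{eq:binom} is classical; it is a case of the Chu--Vandermonde sum.
The products $a_\ell b_{n,\ell}$ are, up to a factor of $2$, the coefficients in
the asymptotic expansion of $P_n$ due to \citet{Dar78}; see
\citet[\S8.21]{Sze75}. Indeed,
$\sum_{j\ge0}a_j\binom j\ell z^j=a_\ell z^\ell(1-z)^{-\ell-1/2}$. If the diagonals
of $U_\ell$ were formally summed to infinity with $z=e^{-2i\theta}$, one would
obtain the terms of that expansion, which are singular at $\theta=0$ and
$\theta=\pi$. Stopping at $j\le n/2$ is what makes the error uniform in $n$ and
$\theta$.
\end{remark}

\subsection{Scaling the convolutions}\label{subsec:scale}

This subsection is not part of the proof of Theorem~\ref{thm:main}, but it matters
in floating-point arithmetic. For fixed $\ell\ge1$ the entries of $U_\ell$ reach
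order $N^{\ell-1/2}$, and a single long FFT would spread the associated rounding
errors over the whole output. This can be avoided at the same order of cost.

Column $0$ of $M_L$ is the first unit vector. Group the other columns into the
ranges $m\le n<2m$, where $m=1,2,4,\dots$ and $m<N$. In such a range only the
diagonals $j<m$ occur, so $U_\ell$ acts there by a convolution of length $\Oh(m)$
whose kernel $\ul h^{m,\ell}$ consists of the numbers $a_j\binom j\ell$, $j<m$,
interlaced with zeros. The total cost is
$\sum_m\Oh(Lm\log 2m)=\Oh(LN\log N)$. For $m\le n<2m$,
equations~\eqref{eq:binom} and~\eqref{eq:cos} give
\[
 \sum_{\ell=0}^{L-1}b_{n,\ell}\,\|\ul h^{m,\ell}\|_1
 \le\sum_{j=0}^{m-1}a_ja_{n-j}\le P_n(1)=1.
\]
Suppose that each convolution $\ul h*\ul v$ is computed with an entrywise error of
at most $\eta\|\ul h\|_1\|\ul v\|_1$. By the last inequality, these errors together
change each entry of $M_L\ul c$ or $M_L^T\ul c$ by at most $2\eta\|\ul c\|_1$,
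whatever $N$ and $L$ may be. We do not attempt a full rounding error analysis of
the transforms.

\section{The inverse discrete Legendre transform}\label{sec:idlt}

In matrix form, \eqref{eq:idlt} reads $\ul c=D_{\ul s}\PP^TD_{\ul w}\ul f$ with
$s_n=n+\frac12$. Following \citet{HT16}, we transpose the forward algorithm. The
growth of $s_n$ does no harm, because the weights are small. Sharper bounds than
the next one are known \citep{FP90}, but the standard argument with the Fej\'er
kernel is enough.

\begin{lemma}\label{lem:w}
For $0\le k\le N-1$ we have $w_k\le\pi/N$.
\end{lemma}

\begin{proof}
The even function $F(\theta)=\bigl|\sum_{m=0}^{2N-1}e^{im\theta}\bigr|^2$ has mean
value $2N$, and $F(0)=4N^2$. The formula
$q(\cos\theta)=F(\theta-\theta_k)+F(\theta+\theta_k)$ defines a polynomial of
degree at most $2N-1$ that is nonnegative on $[-1,1]$. The Gauss--Legendre rule
integrates it exactly, so
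\[
 4N^2w_k\le w_kq(x_k)\le\int_{-1}^1q(x)\,dx\le\int_0^\pi q(\cos\theta)\,d\theta
 =4\pi N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With the same $L$ as before, let
$\ul{\tilde c}=D_{\ul s}M_L^T\TT_L^TD_{\ul w}\ul f$. By Lemma~\ref{lem:ndct} and
Corollary~\ref{cor:M}, this costs $\Oh(LN\log N)$ operations. By~\eqref{eq:Perr}
and Lemma~\ref{lem:w},
\[
 |c_n-\tilde c_n|\le3\cdot2^{-L}(n+\tfrac12)\sum_{k=0}^{N-1}w_k|f_k|
 \le3\pi\,2^{-L}\|\ul f\|_1\le\varepsilon\|\ul f\|_1.\qedhere
\]
\end{proof}

\section{Legendre nodes and two equally spaced grids}\label{sec:nodes}

The proof of Theorem~\ref{thm:main} is now complete. It avoided locating the nodes
by rounding them to the nearest grid point. \citet{HT16} instead expand about one
of the grids
\[
 \theta_k^*=\frac{(k+\frac34)\pi}{\rho},\qquad
 \theta_k^\circ=\frac{(k+\frac12)\pi}{N},\qquad\text{where }\rho=N+\tfrac12,
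\]
and deduce the following estimates from published inequalities for the zeros. So
that their constants are also covered, we add a direct proof by the classical
method of Sturm \citep[\S6.3]{Sze75}. No novelty is claimed for it.

We use Sturm's comparison theorem in this form. Let $y$ and $z$ be nontrivial
solutions of $y''+Qy=0$ and $z''+Rz=0$ on an interval, where $Q\le R$ are
continuous, and let $(y,y')$ and $(z,z')$ be proportional at a point $p$. If $y$
has an $i$th zero to the left of $p$, then so does $z$, and the zero of $z$ is at
least as close to $p$.

\begin{lemma}\label{lem:nodes}
For $0\le k\le N-1$,
\[
 |\theta_k-\theta_k^*|\le\frac1{3\pi(2N+1)},\qquad
 |\theta_k-\theta_k^\circ|\le\frac{3\pi^2+2}{6\pi(2N+1)}\le\frac{0.83845}{N}.
\]
\end{lemma}

\begin{proof}
By Legendre's equation, $u=(\sin\theta)^{1/2}P_N(\cos\theta)$ solves $u''+Qu=0$ on
$(0,\pi)$, with $Q=\rho^2+1/(4\sin^2\theta)$. For $\alpha\ge0$ put
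\[
 \psi_\alpha=\rho\theta-\frac\pi4-\alpha\cot\theta,\qquad
 g_\alpha=(\psi_\alpha')^{-1/2}=\frac{\sin\theta}{(\rho\sin^2\theta+\alpha)^{1/2}}.
\]
Differentiation shows that $v_\alpha=g_\alpha\cos\psi_\alpha$ solves
$v_\alpha''+Q_\alpha v_\alpha=0$, with
$Q_\alpha=(\psi_\alpha')^2-g_\alpha''/g_\alpha$. In particular,
$Q_0=\rho^2\le Q$. Now let $\beta=1/(8\rho)$. The function $g_\beta$ is concave,
being an increasing concave function of $\sin\theta$. Hence
$Q_\beta\ge(\rho+\beta/\sin^2\theta)^2\ge Q$.

Since $\psi_\alpha(\pi-\theta)=N\pi-\psi_\alpha(\theta)$, the functions $u$, $v_0$
and $v_\beta$ all have parity $(-1)^N$ about $\pi/2$, so their initial data there
are proportional. Let $k<\lfloor N/2\rfloor$ and $i=\lfloor N/2\rfloor-k$. To the
left of $\pi/2$, the $i$th zero of $u$ is $\theta_k$, and that of $v_\alpha$ is the
point where the increasing function $\psi_\alpha$ equals $(k+\frac12)\pi$. Sturm's
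theorem gives $\psi_\beta(\theta_k)\le(k+\frac12)\pi\le\psi_0(\theta_k)$. Therefore
\[
 0\le\theta_k-\theta_k^*\le\frac{\cot\theta_k}{8\rho^2}
 \le\frac1{8\rho^2\theta_0^*}=\frac1{3\pi(2N+1)}.
\]
The remaining $k$ follow because both sets of points are symmetric about $\pi/2$.
For the second estimate, add
$|\theta_k^*-\theta_k^\circ|=\pi|2k+1-N|/(4N\rho)\le\pi/(4\rho)$.
\end{proof}

In Lemma~\ref{lem:ndct}, the grid $\theta_k^*$ corresponds to $K=8N+4$ and
$r_k=4k+3$, and the grid $\theta_k^\circ$ to $K=4N$ and $r_k=2k+1$. The errors in
the cosine sums are then at most $\|\ul c\|_1/((6\pi)^LL!)$ and
$0.83845^L\|\ul c\|_1/L!$, respectively. These are the bounds of \citet{HT16}.

\section*{Conclusion}

Given the nodes and weights, the DLT and IDLT can be computed to a tolerance
$\varepsilon$, relative to the $1$-norm of the input, in
$\Oh(N\log N\log(1/\varepsilon))$ exact operations. The proof consists of two
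truncations: the exponential series deals with the uneven nodes, and the binomial
sum~\eqref{eq:binom} deals with the change of basis. In both, the number of terms
is independent of $N$. No timings have been carried out, and we make no claim
about speed in practice compared with multipole codes.

\begin{thebibliography}{99}

\bibitem[Alpert \& Rokhlin(1991)]{AR91}
Alpert, B.~K. \& Rokhlin, V. (1991) A fast algorithm for the evaluation of
Legendre expansions. \emph{SIAM J. Sci. Statist. Comput.}, \textbf{12}, 158--179.

\bibitem[Anderson \& Dahleh(1996)]{AD96}
Anderson, C. \& Dahleh, M.~D. (1996) Rapid computation of the discrete Fourier
transform. \emph{SIAM J. Sci. Comput.}, \textbf{17}, 913--919.

\bibitem[Bogaert(2014)]{Bog14}
Bogaert, I. (2014) Iteration-free computation of Gauss--Legendre quadrature nodes
and weights. \emph{SIAM J. Sci. Comput.}, \textbf{36}, A1008--A1026.

\bibitem[Bostan et~al.(2008)]{BSS08}
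Bostan, A., Salvy, B. \& Schost, \'E. (2008) Power series composition and change
of basis. \emph{Proceedings of ISSAC 2008}, ACM. arXiv:0804.2337.

\bibitem[Darboux(1878)]{Dar78}
Darboux, G. (1878) M\'emoire sur l'approximation des fonctions de tr\`es-grands
nombres, et sur une classe \'etendue de d\'eveloppements en s\'erie.
\emph{J. Math. Pures Appl.} (3), \textbf{4}, 5--56.

\bibitem[F\"orster \& Petras(1990)]{FP90}
F\"orster, K.-J. \& Petras, K. (1990) On estimates for the weights in Gaussian
quadrature in the ultraspherical case. \emph{Math. Comp.}, \textbf{55}, 243--264.

\bibitem[Hale \& Townsend(2014)]{HT14}
Hale, N. \& Townsend, A. (2014) A fast, simple, and stable Chebyshev--Legendre
transform using an asymptotic formula. \emph{SIAM J. Sci. Comput.}, \textbf{36},
A148--A167.

\bibitem[Hale \& Townsend(2016)]{HT16}
Hale, N. \& Townsend, A. (2016) A fast FFT-based discrete Legendre transform.
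\emph{IMA J. Numer. Anal.}, \textbf{36}, 1670--1684. arXiv:1505.00354.

\bibitem[Mortensen(2024)]{Mor24}
Mortensen, M. (2024) A faster multipole Legendre--Chebyshev transform.
arXiv:2411.00033.

\bibitem[Szeg\H{o}(1975)]{Sze75}
Szeg\H{o}, G. (1975) \emph{Orthogonal Polynomials}, 4th edn. Providence, RI:
American Mathematical Society.

\bibitem[Townsend et~al.(2018)]{TWO18}
Townsend, A., Webb, M. \& Olver, S. (2018) Fast polynomial transforms based on
Toeplitz and Hankel matrices. \emph{Math. Comp.}, \textbf{87}, 1913--1934.
arXiv:1604.07486.

\end{thebibliography}
\end{document}
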